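# Generalized Belief Propagation for Homogeneous 2D Models over Arbitrary Alphabets: Exactly Which Grids Give a Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan *et al.* proved that generalized belief propagation (GBP) with 2×2 regions lower bounds the partition function of the 2D Ising model on grids up to size 5×5 and on 3×n grids. We determine how far this extends to homogeneous models over arbitrary finite alphabets, which have one symmetric factor on all edges and one factor on all sites. On the m×n grid with free boundary and m ≤ n, the bound holds for every such model if and only if m ≤ 3 or m = n ≤ 5. For each other size we construct a three-letter model with a GBP fixed point that overestimates the partition function. Over larger alphabets, the region-based approximation can overestimate by an arbitrarily large factor, even for unweighted constraints. In contrast, every fixed homogeneous model satisfies the bound once both sides of the grid are long enough.**

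## I. Introduction

The partition function $Z$ of a graphical model is usually hard to compute, and it is often replaced by the optimum of a simpler variational problem. The Bethe approximation $Z_{\mathrm B}$, associated with belief propagation, is one such replacement. Another is the region-based approximation $Z_{\mathcal R}$, associated with generalized belief propagation (GBP) [2]. On a square grid, the standard choice of large regions is the set of $2\times2$ blocks.

Such an estimate is more useful when the sign of its error is known. Ruozzi [4], following Sudderth *et al.* [3], proved that $Z\geqslant Z_{\mathrm B}$ for binary log-supermodular models. For larger alphabets with the same symmetric factor on every edge, this inequality holds for certain factors [5] and for certain bipartite graphs, but not for all bipartite graphs [6].

Less is known about $Z_{\mathcal R}$. Sabato and Molkaraie [7] observed that GBP accurately estimates the capacities of 2D constraints. Chan *et al.* [1] then proved $Z\geqslant Z_{\mathcal R}$ for binary homogeneous pairwise models on grids up to size $5\times5$ and on $3\times n$ grids. Their argument first makes the model log-supermodular, a step that depends on the alphabet being binary. For infinite grids, there is a classical method that bounds the growth rate of $Z$ from below using Rayleigh quotients of a symmetric transfer matrix [8], [9], [10], [11]. It applies to any alphabet, but it does not compare $Z$ with $Z_{\mathcal R}$ on a finite grid.

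We determine the grids on which homogeneity alone forces the bound. Our main result is that, for $2\leqslant m\leqslant n$,

$$Z\geqslant Z_{\mathcal R}\ \text{ for every homogeneous model on the } m\times n \text{ grid}\quad\Longleftrightarrow\quad m\leqslant3\ \text{ or }\ m=n\leqslant5 .$$

These are precisely the sizes treated in [1], with the single exception of $4\times5$. They are also precisely the grids in which every interior site lies on an axis of symmetry. On all other grids, three letters suffice to break the bound. The proof has two parts:

- For the inequality, we cut the grid along its axes of symmetry and bound the contribution of each piece by a norm. This uses ideas from reflection positivity [12] and from entropy proofs of Sidorenko-type inequalities [13].
- For the counterexamples, we expand the error at low density. It begins at order eight, as Baxter [9] observed for hard squares, with one term for each ring of eight sites. We use the corners of the grid to give the sum of these terms the wrong sign. The $5\times n$ grids require going two orders further.

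We also prove that each fixed model satisfies the bound when both sides of the grid are sufficiently long.

Section II gives the definitions and Section III states the results. The proofs are in Section IV, and Section V contains closing remarks.

## II. Region-Based Approximations for Homogeneous Models

Let $G$ be the $m\times n$ grid graph with free boundary, where $2\leqslant m\leqslant n$. Sites of degree 2, 3 and 4 are called *corner*, *side* and *interior* sites, respectively. A *plaquette* is a $2\times2$ block, and an edge is *inner* if it lies in two plaquettes. We write $G[S]$ for the subgraph induced by a set $S$ of sites.

**Definition 1 (Homogeneous models):** A homogeneous model consists of a finite alphabet $\mathcal X$, a nonzero symmetric matrix $A$ on $\mathcal X$ with non-negative entries, and a positive function $\lambda$ on $\mathcal X$. We set

$$f(\boldsymbol x)\triangleq\prod_u\lambda(x_u)\prod_{uv}A(x_u,x_v),\qquad Z\triangleq\sum_{\boldsymbol x}f(\boldsymbol x),$$

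where the products run over the sites and the edges of $G$. The model is an *unweighted constraint* if $\lambda\equiv1$ and all entries of $A$ are 0 or 1. □

The region graph $\mathcal R=\mathcal R_{m\times n}$ is the one used in [1]. Plaquettes and interior sites have counting number $c_R=1$, and inner edges have $c_R=-1$. We give the remaining edges and sites counting number 0. The counting numbers sum to 1 over the regions containing any given site or edge, and also over all regions.

**Definition 2 (Region-based approximation):** A family of *beliefs* $b=\{b_R\}$ assigns a probability distribution to every plaquette, edge and site, consistently under marginalization. With $H$ denoting entropy, let

$$H_{\mathcal R}(b)\triangleq\sum_Rc_RH(b_R),\qquad 
\Phi(b)\triangleq H_{\mathcal R}(b)+\sum_u\mathbb E_{b_u}\log\lambda+\sum_e\mathbb E_{b_e}\log A .$$

Then $-\Phi$ is the region-based free energy, and $\log Z_{\mathcal R}\triangleq\max_b\Phi(b)$. The same definition applies when the factors vary with the site and the edge. □

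We use one fact about GBP. Strictly positive beliefs that are stationary for $\Phi$, subject to consistency, are the beliefs of a fixed point of the parent-to-child algorithm [2]. The estimate at a fixed point is $Z_{\mathcal R,\mathrm{GBP}}(b)\triangleq e^{\Phi(b)}\leqslant Z_{\mathcal R}$. We do not assume that the free energy is convex or that the fixed point is unique.

## III. Approximation Ratio

For positive models, the value $Z_{\mathcal R}$ is attained at a fixed point of GBP.

**Lemma 1:** If all entries of $A$ are positive, every maximizer $b$ of $\Phi$ is strictly positive. Hence it is a GBP fixed point with $Z_{\mathcal R,\mathrm{GBP}}(b)=Z_{\mathcal R}$.

The next two theorems give the classification.

**Theorem 2:** If $m\leqslant3$ or $m=n\leqslant5$, then $Z\geqslant Z_{\mathcal R}$ for every homogeneous model.

**Theorem 3:** Let $4\leqslant m\leqslant n$ and $(m,n)\notin\{(4,4),(5,5)\}$.

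(a) There is a homogeneous model with $|\mathcal X|=3$ and positive $A$ for which $Z<Z_{\mathcal R}$.

(b) For every $C$ there is an unweighted constraint, over an alphabet depending on $C$, $m$ and $n$, for which $Z_{\mathcal R}>CZ$.

No single model can serve as a counterexample for all these sizes.

**Theorem 4:** For every homogeneous model there are constants $m_0$ and $C$ such that $Z\geqslant Z_{\mathcal R}$ whenever $n\geqslant m\geqslant m_0$, and $Z_{\mathcal R}\leqslant CZ$ on every grid.

## IV. Proofs of Theorems 2–4

### A. Tools

For a distribution $\mu$ and a function $g\geqslant0$, Gibbs' inequality states that

$$H(\mu)+\mathbb E_\mu\log g\leqslant\log\sum g. \tag{1}$$

The gap is the relative entropy of $\mu$ with respect to $g/\sum g$. Now let $T(x,y)=\sum_wg(x,y,w)$, and apply (1) to $\sqrt{\mu(x)}\,g(x,y,w)\sqrt{\mu(y)}$. This gives

$$H(X,Y,W)-\tfrac12H(X)-\tfrac12H(Y)+\mathbb E\log g\leqslant\log\|T\|, \tag{2}$$

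where $\|T\|$ is the operator norm.

Two distributions that agree on their common variables can be *glued*, by making them conditionally independent given those variables. The resulting entropy is the sum of the two entropies minus the entropy of the overlap. No joint distribution with the same two marginals has larger entropy. In particular, any distribution on a path $\gamma=(u_1,\dots,u_k)$ with edge marginals $b_e$ has entropy at most

$$\bar H(\gamma)\triangleq\sum_{i<k}H(b_{u_iu_{i+1}})-\sum_{1<i<k}H(b_{u_i}). \tag{3}$$

Gluing the plaquette beliefs between rows $i$ and $i+1$ gives a distribution $\mu_i$ on these two rows, and

$$H_{\mathcal R}(b)=\sum_{i<m}H(\mu_i)-\sum_{1<i<m}\bar H(\text{row }i). \tag{4}$$

The same identity holds for columns.

*Proof of Lemma 1:* Fix a site $u$ and a letter $y$. Perturb all beliefs by overwriting $x_u$ with $y$ with probability $\epsilon$. For $R\ni u$, let $\alpha_R$ be the $b_R$-probability that overwriting takes $\boldsymbol x_R$ out of the support of $b_R$. Then $\alpha_{R'}\leqslant\alpha_R$ for $R'\subseteq R$, and $\Phi$ changes by

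$$\epsilon\log(1/\epsilon)\sum_{R\ni u}c_R\alpha_R+O(\epsilon).$$

At a maximizer the sum is at most zero. At a corner or side site, this forces every $\alpha_R$ to vanish. At an interior site it forces $\alpha_u=0$, and it forces the four edges and four plaquettes at $u$ to share a common value of $\alpha_R$.

We show that this value is zero by induction on the row of $u$. Let $v$ be the site above $u$. By induction, the support of $b_{uv}$ is closed under changing $x_v$. Since $\alpha_u=0$ gives $b_u(y)>0$, we obtain $\alpha_{uv}=0$. Thus every support is closed under all single-site changes, and so it is full. ∎

### B. Proof of Theorem 2

Fix any beliefs $b$. For $m=2$, the inequality $\Phi(b)\leqslant\log Z$ follows from (4) and (1).

In the other cases we cover the grid by pieces that are mirror images of one another. Each factor is shared among the pieces containing it by taking equal powers. This writes $f=\prod_kf_k$, and by homogeneity all the $f_k$ are the same function up to reflection.

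*1) The $3\times n$ grid.* The pieces are rows 1–2 and rows 2–3. Let $X$ be the middle row, and let $t(X)$ be the sum of $f_k$ over the outer row. Then $Z=\sum_Xt(X)^2$. By (3) and (4),

$$\Phi(b)\leqslant\sum_{k=1}^2\Big[H(\mu_k)-\tfrac12H_{\mu_k}(X)+\mathbb E_{\mu_k}\log f_k\Big].$$

By (2) with constant $Y$, each bracket is at most $\frac12\log Z$.

*2) The $5\times5$ grid.* The pieces are the eight mirror images of the wedge

$$\{(1,1),(1,2),(1,3),(2,2),(2,3),(3,3)\}.$$

A wedge consists of a plaquette and two half-plaquettes of three sites each, attached along edges. Glue their beliefs to obtain a distribution $\mu_k$ on wedge $k$.

Eight plaquettes are cut by a diagonal. The entropy of each is at most the sum of the entropies of its halves, minus that of its two diagonal sites. Substituting this bound gives

$$H_{\mathcal R}(b)\leqslant\sum_{k=1}^8H(\mu_k)-\sum_\gamma\bar H(\gamma)+H(Y).$$

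Here $Y$ is the central variable, and $\gamma$ runs over the eight three-site rays from the center. For a diagonal ray, the pair marginals in (3) are taken from the plaquette beliefs.

Let $X$ and $X'$ be the non-central variables on the diagonal ray and on the other ray of a wedge. Each ray bounds two wedges, so (3) gives

$$\Phi(b)\leqslant H(Y)+\sum_{k=1}^8\Big[H(\mu_k\mid Y)-\tfrac12H_{\mu_k}(X\mid Y)-\tfrac12H_{\mu_k}(X'\mid Y)+\mathbb E_{\mu_k}\log f_k\Big].$$

Let $T_y(X,X')$ be the sum of $f_k$ over the remaining site, with $Y=y$. By (2), each bracket is at most $\mathbb E\log\|T_Y\|$. Therefore (1) yields

$$e^{\Phi(b)}\leqslant\sum_y\|T_y\|^8\leqslant\sum_y\operatorname{tr}\big((T_yT_y^{\mathsf T})^4\big)=Z .$$

*3) The $4\times4$ grid.* Let $X_1,\dots,X_4$ be the corner variables in cyclic order, and let $Y_k$ be the interior variable diagonally next to $X_k$. Piece $k$ consists of $X_k,Y_k,X_{k+1},Y_{k+1}$ and the two side sites between them. Summing $f_k$ over these side sites gives a symmetric matrix $T$ indexed by pairs $(x,y)$. Thus $Z=\operatorname{tr}T^4=\|T\|_4^4$, where $\|\cdot\|_4$ is the Schatten 4-norm.

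Glue a plaquette and two half-plaquettes to obtain $\mu_k$, and split the four corner plaquettes as before. With $P$ denoting the central plaquette,

$$H_{\mathcal R}(b)\leqslant H(b_P)+\sum_{k=1}^4\Big[H(\mu_k\mid Y_k,Y_{k+1})-\tfrac12H(X_k\mid Y_k)-\tfrac12H(X_{k+1}\mid Y_{k+1})\Big].$$

Let $V_k$ have entry $\sqrt{b(X_k=x\mid Y_k=y)}$ in row $(x,y)$ and column $y$, and zeros elsewhere. Conditional distributions on null events may be chosen arbitrarily. The columns of $V_k$ are orthonormal, so $N_k\triangleq V_k^{\mathsf T}TV_{k+1}$ satisfies $\|N_k\|_4\leqslant\|T\|_4$.

Apply (1) conditionally on $(Y_k,Y_{k+1})$. It shows that bracket $k$ plus $\mathbb E_{\mu_k}\log f_k$ is at most $\mathbb E\log N_k(Y_k,Y_{k+1})$. Applying (1) to $b_P$ and then Hölder's inequality for Schatten norms, we obtain

$$e^{\Phi(b)}\leqslant\operatorname{tr}(N_1N_2N_3N_4)\leqslant\prod_k\|N_k\|_4\leqslant Z. \qquad ∎$$

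### C. A Low-Density Expansion

Call a cycle of $G$ *enclosing* if some site lies strictly inside it. The shortest enclosing cycles are the *rings*, the boundaries of $3\times3$ blocks, which have eight sites.

Choose a reference letter at each site, and call the other letters at that site *excited*. Consider the model

$$f(\boldsymbol x)=\prod_uz_u(x_u)\prod_e\big(1+K_e(\boldsymbol x_e)\big). \tag{5}$$

Here $z_u=1$ on the reference letter, and $K_e>-1$ vanishes unless both ends of $e$ are excited. The $K_e$ are fixed. The *activities* $z_u(x)$ of the excited letters are variables, collected in a vector $z$.

Put $p=f/Z$ and $\kappa_{uv}=p_{uv}/(p_up_v)-1$. For a cycle $\Gamma$, define

$$\ell_\Gamma\triangleq\sum_{\boldsymbol x_\Gamma}\prod_{u\in\Gamma}p_u(x_u)\prod_{e\in\Gamma}\kappa_e(\boldsymbol x_e),\qquad 
W_\Gamma(z)\triangleq\sum_{\boldsymbol x_\Gamma\text{ all excited}}\ \prod_{u\in\Gamma}z_u(x_u)\prod_{e\in\Gamma}K_e(\boldsymbol x_e).$$

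The first expression is a loop-series term in the sense of [3], [14], evaluated at the true marginals.

**Lemma 5:** There is a power series $\Delta(z)$, convergent near $0$, with the following properties for small $z\geqslant0$.

(a) $\log(Z_{\mathcal R}/Z)\geqslant\Delta(z)$.

(b) The sites occurring in any monomial of $\Delta$ contain an enclosing cycle.

(c) Suppose that $z$ is positive on $S$ and zero elsewhere, and that the only cycle of $G[S]$ is an enclosing cycle $\Gamma$. Then $\Delta(z)\geqslant-\log(1+\ell_\Gamma)$.

(d) $\Delta$ has no terms of degree below 8, and its part of degree 8 is at least $-\sum_{\text{rings }\Gamma}W_\Gamma(z)$.

*Proof:* (a) Use the true marginals as site and edge beliefs. On each plaquette $P$, seek a distribution with these marginals of the form

$$b_P\propto\prod_{u\in P}z_u\xi_u\prod_{e\subset P}\beta_e ,$$

where $\xi_u$ and $\beta_e$ equal 1 unless all their arguments are excited. It suffices to match the probabilities of excited letters and of excited pairs on edges.

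After division by the corresponding activities, these equations are analytic near $z=0$. At $z=0$ they read $\xi_u=1$ and $\xi_u\xi_v\beta_{uv}=1+K_{uv}$. The Jacobian is triangular and invertible, so the implicit function theorem gives a positive analytic solution. By its product form and (1), $b_P$ has maximum entropy among all distributions with its edge marginals.

Put $\Delta\triangleq H_{\mathcal R}(b)-H(p)$. Since $b$ and $p$ have the same site and edge marginals, $\Delta=\Phi(b)-\log Z$. Each of $p$ and the $b_R$ is a product of activities times a positive analytic function. The only non-analytic terms in their entropies are therefore the terms $-\mathbb E\log z_u$. These cancel in $\Delta$, because $\sum_{R\ni u}c_R=1$.

(b) Let $I_e$ be the mutual information across $e$, and put

$$J_P=H(b_P)-\sum_{e\subset P}H(p_e)+\sum_{u\in P}H(p_u).$$

Then $H_{\mathcal R}(b)=\sum_uH(p_u)-\sum_eI_e+\sum_PJ_P$. Let $z$ be positive on $S$ and zero elsewhere. If $P\not\subseteq S$, then $b_P$ is a Markov chain on at most three non-constant variables, so $J_P=0$. Hence

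$$H_{\mathcal R}(b)=\sum_{u\in S}H(p_u)-\sum_{e\subseteq S}I_e+\sum_{P\subseteq S}J_P. \tag{6}$$

Suppose that $G[S]$ has no enclosing cycle. We show by induction on $|S|$ that the right side of (6) equals $H(p)$ for every positive pairwise model $p$ on $G[S]$, where each $J_P$ is computed from the maximum-entropy distribution. This is immediate for a site, an edge or a plaquette.

Any other such graph can be separated by the empty set, by one site, or by the two ends of an edge. Indeed, if it is 2-connected, its outer boundary is a cycle with no site inside. That cycle is either a plaquette or has a chord, and the ends of a chord separate the graph.

Write $S=S_1\cup S_2$ with the separator as $S_1\cap S_2$. The marginals on $S_1$ and $S_2$ are again positive pairwise models. Both $H(p)$ and the right side of (6) equal their values on $S_1$ and $S_2$ added together, minus their value on $S_1\cap S_2$. This completes the induction.

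Thus $\Delta$ vanishes identically when the activities outside $S$ are zero, which proves (b).

(c) Here $S$ contains no plaquette. By (6), $H_{\mathcal R}(b)=-\mathbb E_p\log\tilde p$, where

$$\tilde p=\prod_{u\in S}p_u\prod_{e\subseteq S}(1+\kappa_e).$$

So (1) gives $\Delta\geqslant-\log\sum\tilde p$. Expand the product over edges. Each $\kappa_{uv}$ has mean zero in either argument, so edge sets with a site of degree one contribute nothing. Hence $\sum\tilde p=1+\ell_\Gamma$.

(d) We first record an estimate that will be used again. Suppose that certain sites of $\Gamma$ have activities $O(\epsilon)$. The $\kappa_e$ are bounded and have mean zero in either argument. Therefore $\kappa_e$ gains a factor $O(\epsilon)$ for each end that is such a site and carries its reference letter. In $\ell_\Gamma$, such a site contributes $O(\epsilon^2)$ when it carries its reference letter, and $O(\epsilon)$ when it is excited. Consequently:

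$$\text{to leading order in }\epsilon,\text{ only terms of }\ell_\Gamma\text{ with all these sites excited contribute.} \tag{7}$$

By (b), every monomial of degree at most 8 has degree exactly 8 and involves precisely the sites of a ring $\Gamma$. Set the other activities to zero and scale those of $\Gamma$ by $\epsilon$. On excited letters, $p_u=\epsilon z_u+O(\epsilon^2)$ and $\kappa_e=K_e+O(\epsilon)$. So (7) gives $\ell_\Gamma=\epsilon^8W_\Gamma(z)+O(\epsilon^9)$. Now (c) proves the claim for positive $z$, and continuity extends it to $z\geqslant0$. ∎

### D. Proof of Theorem 3

For part (a), take $\mathcal X=\{0,1,2\}$ and

$$A(x,y)=w_xw_yB(x,y),\qquad\lambda(x)=s_x/w_x^3,$$

with positive parameters and $w_0=s_0=1$. Let $B(0,y)=B(y,0)=1$, and let $B(x,y)=1+K_{xy}$ for $x,y\in\{1,2\}$, where $K$ is a symmetric $2\times2$ matrix. Write $r_y=B(2,y)$.

Choose the reference letter 2 at the corners and 0 elsewhere. Up to a constant factor, which does not affect $Z_{\mathcal R}/Z$, the model has the form (5) with these activities:

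| Site | Activities |
|---|---|
| side, not adjacent to a corner | $z(x)=s_x$ |
| side, adjacent to a corner | $z(x)=r_xs_x$ |
| interior | $z(x)=w_xs_x$ |
| corner | $z(0)=w_2/s_2$ and $z(1)=s_1w_2/(s_2w_1)$ |

On an edge with letter $x$ at a corner and letter $y$ at the other end, $K_e(x,y)=B(x,y)/r_y-1$. On all other edges, $K_e=K$. Thus the series $\Delta$ depends on $K$, but not on $s$ or $w$.

*1) The cases $m=4$ and $m\geqslant6$.* For positive $L$, $\theta$ and $\delta$, set

$$K=\begin{pmatrix}8L^2&L\\L&-\frac12\end{pmatrix},\qquad(s_1,s_2)=\delta\Big(\frac1{8L^2},\,8\Big),\qquad(w_1,w_2)=(1,\theta\delta^2).$$

As $\delta\to0$, all activities are $O(\delta)$. At first order, interior sites have only the excitation 1. Corners have only the excitation 0, with activity $\theta\delta/8$.

Put $\Sigma=\operatorname{diag}(1/(8L^2),8)$, $D=\operatorname{diag}(r_1,r_2)=\operatorname{diag}(1+L,\frac12)$, and

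$$M=\Sigma^{1/2}K\Sigma^{1/2}=\begin{pmatrix}1&1\\1&-4\end{pmatrix}.$$

The coefficient of $\delta^8$ in $W_\Gamma$ is as follows.

- For a ring of interior sites, it is $M_{11}^8=1$.
- For a ring with three side sites, none adjacent to a corner, it is $M_{11}^4(M^4)_{11}=13$.
- For a ring with three side sites, exactly one of them adjacent to a corner, it is $M_{11}^4(MDM^3)_{11}=6-L$.
- For a ring through a corner, it is $\frac{\theta}{64}aa'$, with one factor for each of the two sides meeting there. A side of length at least 5, counting its corners, gives $(M^3)_{21}=14$. A side of length 4 gives $(M^2DM)_{21}=\frac{11}2-3L$.

To verify the last item, note that $r_yK_e(0,y)=-K_{2y}$ on a corner edge. The two side sites along one side therefore contribute $-(K\Sigma K\Sigma K)_{21}=-L(M^3)_{21}$. If the side has length 4, the second site is adjacent to another corner, which inserts $D$. The three interior sites contribute $1/(8L^2)$, and the corner contributes $\theta/8$.

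For $m\geqslant6$, the sum over all rings is

$$\tfrac{49}{4}\theta+8(6-L)+26(m+n-12)+(m-4)(n-4).$$

This is negative for $\theta=1$ and large $L$.

For $m=4<n$, take $L=2$. The four corner rings contribute $-7\theta/16$ in total, and the other coefficients do not depend on $\theta$. So the sum is negative for large $\theta$.

In both cases, Lemma 5(a) and (d) give $Z_{\mathcal R}>Z$ for small $\delta$.

*2) The case $m=5<n$.* Call corner and interior sites *light*.

**Claim 6:** Every enclosing cycle of this grid has at least four light sites. If it has exactly four, it is either a ring through a corner or has at least ten non-corner sites.

*Proof:* Let $v$ be an enclosed site. From $v$, walk in each of the four diagonal directions for as long as the walk stays among interior sites. Continue along the border of the interior to the site diagonally next to the corresponding corner, and then step to that corner. The four walks use only light sites and share only $v$. Each must meet the cycle at a site, which proves the first assertion.

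The length of a cycle is even and is at least the perimeter of its bounding box. An enclosing cycle through two corners thus has length at least 12. One through three or four corners has length at least 18. Hence a cycle with at most nine non-corner sites is either a ring, or has length 10 and contains one corner.

In the second case the cycle lies in a $3\times4$ or $4\times3$ block at that corner. This block has five side sites, so the cycle has at least five light sites. A ring avoiding the corners also has at least five light sites. ∎

Now take

$$K=\begin{pmatrix}1&1\\1&-\frac12\end{pmatrix},\qquad(w_1,w_2)=(\eta,\eta^2),\qquad s_2=\delta,$$

and define $s_1$ by

$$s_1=(\tfrac12+3s_1)\,\delta(1-\delta). \tag{8}$$

Thus $s_1=\delta/2+O(\delta^2)$. We fix a small $\delta$ and expand in $\eta$. The excitation 1 has activity $\eta s_1$ at interior sites and $\eta s_1/s_2$ at corners. The other activities of light sites are $O(\eta^2)$.

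By Lemma 5(b) and Claim 6, $\Delta=O(\eta^4)$. The coefficient of $\eta^4$ comes from monomials that are linear in each of four light sites and involve no other light site. Suppose these four are not the light sites of a corner ring. Then the monomial involves at least ten non-corner sites, so all such monomials together contribute $O(\delta^{10})$.

It remains to treat a corner ring $\Gamma$. Let $S$ consist of its four light sites and all side sites. The only cycle of $G[S]$ is $\Gamma$, so Lemma 5(c) applies.

At $\eta=0$ the four sides are independent. A side of length $k$ is a chain $X_1,\dots,X_k$ with site weights $s_x$, edge weights $B$, and $X_1=X_k=2$. We number it starting from the corner of $\Gamma$. Exciting that corner to 1 multiplies the weight of the chain by

$$\varphi(X_2)=B(1,X_2)/r_{X_2}=1+3\cdot\mathbf 1[X_2=2].$$

Exciting the interior neighbor of $X_3$ to 1 multiplies it by

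$$\chi(X_3)=B(1,X_3)=1+\mathbf 1[X_3\neq0].$$

By (7), we may put the letter 1 on all four light sites in $\ell_\Gamma$. As $\eta\to0$, the functions $\kappa_e$ on the two edges joining a side to these sites tend to $\varphi/\mathbb E\varphi-1$ and $\chi/\mathbb E\chi-1$. The denominators cancel against the same expectations in the marginals $p_u(1)$. On the two edges between interior sites, $\kappa_e\to K_{11}=1$. Hence

$$\ell_\Gamma=\eta^4\,\frac{s_1^4}{s_2}\,C_5C_n+O(\eta^5),\qquad C_k\triangleq\operatorname{Cov}\big(\varphi(X_2),\chi(X_3)\big), \tag{9}$$

where $C_k$ is computed in the chain of length $k$.

The law of $(X_2,X_3)$ is proportional to $r_xs_xB(x,y)s_yh_k(y)$. Here $h_k$ sums over the rest of the chain and is normalized by $h_k(0)=1$. Let $Q_k=1+O(\delta)$ be the total mass. The covariance of two indicators is the determinant of their $2\times2$ probability table, which gives

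$$C_k=\frac{3s_2}{2Q_k^2}\Big[s_1h_k(1)-(\tfrac12+3s_1)s_2h_k(2)\Big].$$

The rows $B(1,\cdot)$ and $B(2,\cdot)$ differ only at the letter 2, where they equal $2$ and $\frac12$. In the sum defining $h_k$, the letter $X_4=2$ has relative weight $\delta/2$ if $k=5$, because $X_4$ is then adjacent to a corner. It has relative weight $\delta+O(\delta^2)$ if $k\geqslant6$. Therefore

$$\frac{h_5(2)}{h_5(1)}=1-\tfrac34\delta+O(\delta^2),\qquad\frac{h_n(2)}{h_n(1)}=1-\tfrac32\delta+O(\delta^2).$$

Together with (8), this gives

$$C_5=-\tfrac3{16}\delta^3+O(\delta^4),\qquad C_n=\tfrac38\delta^3+O(\delta^4).$$

The two covariances have opposite signs. Apply (9) and Lemma 5(c) at each of the four corners. The coefficient of $\eta^4$ in $\Delta$ is then at least $\frac9{512}\delta^9-O(\delta^{10})$. Choosing first $\delta$ and then $\eta$ small gives $\Delta>0$. This proves (a).

*3) Proof of (b).* Start from a model in (a) and beliefs with $e^{\Phi(b)}>Z$. Taking tensor powers of the model and of the beliefs makes $e^{\Phi(b)}/Z$ larger than $C$.

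For fixed $b$, this ratio is continuous in $(A,\lambda)$ and is unchanged by rescaling $A$ or $\lambda$. We may therefore assume that $\lambda$ is integer-valued and that $A(x,y)=|S_{xy}|/q$, where $q$ is prime and the sets $S_{xy}=S_{yx}\subseteq\mathbb F_q$ are nonempty. Replace each letter $x$ by $\lambda(x)$ copies, and let the beliefs choose copies uniformly and independently. This makes $\lambda\equiv1$ without changing $Z$ or $\Phi(b)$.

Now define an unweighted constraint on $\mathcal X\times\mathbb F_q^d$, in which $(x,v)$ may be adjacent to $(y,v')$ exactly when $v\cdot v'\in S_{xy}$. Call sites even or odd according to the checkerboard coloring. As $d\to\infty$, uniformly random vectors on the even sites are linearly independent with probability tending to 1. On this event, the dot products along the edges are independent and uniform. So the new partition function is $q^{dmn}(Z+o(1))$.

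Define a new belief on each region $R$ in three steps. Draw $\boldsymbol x_R$ from $b_R$. Draw independent uniform values $t_e\in S_{\boldsymbol x_e}$ on the edges of $R$. Finally, draw the vectors uniformly, subject to having dot products $t_e$ and being linearly independent within each parity class.

Let $g\in\mathrm{GL}_d(\mathbb F_q)$ act by $g$ on even sites and by $(g^{\mathsf T})^{-1}$ on odd sites. All even–odd pairs in $R$ are edges, so for given $(t_e)$ the allowed tuples form a single orbit. Marginals of invariant distributions are invariant, and hence the new beliefs are consistent. The entropy of the new belief on $R$ is

$$H(b_R)+\sum_{e\subseteq R}\mathbb E_{b_e}\log A+d|R|\log q+o(1).$$

Summing with the counting numbers gives $\Phi(b)+dmn\log q+o(1)$. Thus $Z_{\mathcal R}/Z>C$ for the new constraint when $d$ is large. ∎

### E. Proof of Theorem 4

Throughout this subsection, implied constants depend only on the model.

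*1) Reductions.* Discard letters whose row of $A$ is zero, and consider the graph on $\mathcal X$ defined by $A(x,y)>0$. Beliefs with finite $\Phi$ decompose as $b=\sum_t\pi_tb^t$ over the connected components of this graph. By consistency, the weights $\pi_t$ are the same in every region. Since $\sum_Rc_R=1$,

$$\Phi(b)=H(\pi)+\sum_t\pi_t\Phi(b^t)\leqslant\log\sum_te^{\Phi(b^t)}.$$

As $Z$ is also a sum over components, we may assume that the graph is connected.

Call $A$ *degenerate* if $A=aa^{\mathsf T}$, or if $A=ac^{\mathsf T}+ca^{\mathsf T}$ for non-negative vectors $a,c$ with disjoint supports. In the second case, split as above according to which support occupies the even sites. In either case $f$ becomes a product of single-site functions. By (1), the bound $Z\geqslant Z_{\mathcal R}$ then follows from

$$H_{\mathcal R}(b)\leqslant\sum_uH(b_u).$$

To prove this inequality, write $H_{\mathcal R}$ as $\bar H$ of the path along the first column and first row, plus the terms

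$$H(b_P)-H(b_{\text{top edge}})-H(b_{\text{left edge}})+H(b_{\text{top-left site}})$$

for all plaquettes $P$. By submodularity, each such term is at most the entropy of the bottom-right site of $P$. The path term is at most the sum of the entropies of its sites.

From now on, $A$ is connected and not degenerate.

*2) A strict gap per site.* For a distribution $\nu$ of four variables $X_1,\dots,X_4$ in cyclic order, let

$$\phi(\nu)\triangleq H(\nu)+\sum_{k=1}^4\Big[\tfrac14H(X_k)-\tfrac12H(X_k,X_{k+1})+\tfrac14\mathbb E\log\lambda(X_k)+\tfrac12\mathbb E\log A(X_k,X_{k+1})\Big].$$

Let $\phi^*=\max_\nu\phi(\nu)$. The difference $\Phi(b)-\sum_P\phi(b_P)$ consists of boundary terms, each bounded above. Hence

$$\log Z_{\mathcal R}\leqslant mn\,\phi^*+O(m+n).$$

The existence of $m_0$ therefore follows from the next claim. Its non-strict version is an entropy form of the classical Rayleigh-quotient bound [8], [10], [11]. Finite grids require the strict version.

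**Claim 7:** The quantity $\psi\triangleq\liminf_{m,n\to\infty}\frac1{mn}\log Z$ satisfies $\psi>\phi^*$.

*Proof:* Take $\nu$ with finite $\phi(\nu)$. Glue alternately reflected copies of $\nu$ into a two-row strip whose top row alternates between the types $X_1$ and $X_2$. Then glue alternately reflected copies of this strip to fill the grid. The strip has entropy

$$n\big[H(\nu)-\tfrac12H(X_1,X_4)-\tfrac12H(X_2,X_3)\big]+O(1).$$

Let $X_2'$ be a conditionally independent copy of $X_2$ given $(X_1,X_4)$. Conditioning each letter on its two predecessors shows that the top row has entropy at most

$$n\big[H(X_1,X_2)-\tfrac12H(X_1)-\tfrac12H(X_2)-\tfrac12I(X_2;X_2'\mid X_1)\big]+O(1).$$

Bound the entropy of the bottom row by (3). Applying (1) to the distribution on the whole grid now gives

$$\psi\geqslant\phi(\nu)+\tfrac14I(X_2;X_2'\mid X_1). \tag{10}$$

We also need an elementary fact. Suppose that $U,U'$ are conditionally i.i.d. given $(V,W)$ and conditionally independent given $V$. Then $U$ and $W$ are conditionally independent given $V$. Indeed, computing $\Pr(U=U'=x\mid V)$ in two ways shows that $\Pr(U=x\mid V,W)$ has zero conditional variance given $V$.

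Suppose now that $\psi\leqslant\phi^*$. By (10), this fact, and the symmetry of $\phi$, every maximizer satisfies

$$I(X_{k-1};X_{k+1}\mid X_k)=0\quad\text{for all }k. \tag{11}$$

Given a maximizer $\nu$, form $\nu^+$ by replacing $X_4$ with a conditionally independent copy of $X_2$ given $(X_1,X_3)$. Form $\nu^-$ by exchanging the roles of $X_2$ and $X_4$. Submodularity gives $\phi(\nu^+)+\phi(\nu^-)\geqslant2\phi(\nu)$, so $\nu^+$ is also a maximizer.

Under $\nu^+$, let $Y$ be the conditional law of $X_2$ given $(X_1,X_3)$, viewed as a random variable. By (11) for $k=1,3$ and the elementary fact, $Y$ is a function of $X_1$ alone and also of $X_3$ alone. Using (11) for $k=2$, we obtain

$$H(Y)\leqslant I(X_1;X_3)\leqslant I(X_1;X_2)=I(Y;X_2)\leqslant H(Y).$$

Equality holds throughout. So $Y$ is a function of each $X_k$, and the four variables are independent given $Y$.

The entropy coefficients in $\phi$ sum to zero. Thus $\phi(\nu^+)$ is the average of $\phi$ over the conditional laws given $Y$, and some product $\alpha\otimes\beta\otimes\alpha'\otimes\beta$ is a maximizer. Its value is the average of the values at $\alpha\otimes\beta\otimes\alpha\otimes\beta$ and $\alpha'\otimes\beta\otimes\alpha'\otimes\beta$. We may therefore take $\alpha'=\alpha$.

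Place $\alpha$ on the even sites and $\beta$ on the odd sites, independently. This distribution has $H+\mathbb E\log f=mn\,\phi^*+O(m+n)$. Resample each even interior site from its conditional law under $f/Z$, given its four neighbors. By (1), each such site adds the same expected relative entropy. Since $\psi\leqslant\phi^*$, this gain must be zero.

In particular, taking all four neighbors equal to $y\in\operatorname{supp}\beta$ gives $\alpha(x)\propto\lambda(x)A(x,y)^4$. So the columns of $A$ indexed by $\operatorname{supp}\beta$ are proportional to $(\alpha/\lambda)^{1/4}$. Likewise, those indexed by $\operatorname{supp}\alpha$ are proportional to $(\beta/\lambda)^{1/4}$.

By connectedness, the two supports cover $\mathcal X$. If they meet, $A$ has the first degenerate form. Otherwise it has the second. Both are contradictions. ∎

*3) Grids with $m<m_0$.* Let $T$ be the symmetric transfer matrix between columns of height $m$, with the factors inside each column raised to the power $\frac12$. By (2), (3) and the column form of (4),

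$$Z_{\mathcal R}\leqslant e^{O(m)}\|T\|^{n-1}.$$

Since $T$ is symmetric and non-negative,

$$Z\geqslant e^{-O(m)}\,\mathbf 1^{\mathsf T}T^{n-1}\mathbf 1\geqslant e^{-O(m)}\|T\|^{n-1}.$$

Thus $Z_{\mathcal R}/Z\leqslant e^{O(m)}$, which is bounded for $m<m_0$. ∎

## V. Discussion

Homogeneity guarantees $Z\geqslant Z_{\mathcal R}$ on a given grid exactly when every ring is centered on an axis of symmetry. Otherwise, the boundary can distinguish the two halves of some ring and make its weight negative. Theorem 4 shows that this effect is bounded for each fixed model. In particular, the $2\times2$ estimate is a rigorous lower bound for the $(1,\infty)$ runlength-limited constraint, and for proper colorings with a fixed number of colors, once both sides of the grid are long enough. Our proof does not give an explicit threshold $m_0$.

The counterexamples have three limitations. They are not binary, so they do not contradict the conjectures of [1] on Ising and binary log-supermodular models. The three-letter examples use a non-constant $\lambda$, and we do not know the smallest alphabet that suffices when $\lambda\equiv1$. Finally, they concern the optimal GBP fixed point, and we make no claim about which fixed point a particular message schedule reaches.
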